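\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\stepa}[1]{\overset{\rm (a)}{#1}}
\newcommand{\stepb}[1]{\overset{\rm (b)}{#1}}

\begin{document}

\title{The Exact Regret Rate of Repeated First-price Auctions\\ with Censored Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
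\maketitle

\begin{abstract}
We consider a bidder in $T$ first-price auctions who is told only the winning bid of each auction, and whose highest competing bids are \emph{iid} from an unknown distribution. Han, Zhou and Weissman proved regret bounds of $O(\sqrt{T}\log^{2.5}T)$ for \emph{iid} private values and $O(\sqrt{T}\log^3T)$ for values fixed by an oblivious adversary, against a lower bound of $\Omega(\sqrt T)$. In this paper, we close the gap. We give a deterministic policy with expected regret $O(\sqrt T)$ for every distribution of the competing bid, even when the values are chosen by an \emph{adaptive} adversary. Given a confidence level $\delta$, its regret is $O(\sqrt{T\log(1/\delta)})$ with probability $1-\delta$, and this is optimal as well.

The policy partitions the private values adaptively and runs a separate elimination procedure on each piece. Two consequences of the payoff structure make this affordable: a long piece needs few samples, and the convexity of the optimal payoff leaves room for few short pieces.

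We also show that the $\sqrt T$ rate persists for smooth distributions with strongly concave payoffs, where uncensored feedback would allow an $O(T^{1/3})$ regret. Finally, the guarantee for adaptive values yields an $O(\sqrt T)$ regret for budget-constrained bidding under censored feedback, without the density assumption of earlier work.
\end{abstract}

\tableofcontents

\section{Introduction}

Most display advertisements are now sold through first-price auctions, in which the winner pays what she bid. An advertiser who bids her value earns nothing in such an auction, so she has to shade her bid, and the right amount of shading depends on competition that she can only learn about by taking part. Moreover, what she learns depends on how she bids. If the platform publishes just the transaction price, a loser sees the highest other bid (HOB), whereas the winner only finds out that it did not exceed her own.

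Han, Zhou and Weissman \cite{HZW} formulated this problem with \emph{iid} HOBs and time-varying private values, and measured a policy by its regret against an oracle who knows the HOB distribution. Their main results are an $O(\sqrt T\log^{2.5}T)$ regret when the values are \emph{iid}, an $O(\sqrt T\log^3T)$ regret when the values form an arbitrary sequence fixed in advance, and a lower bound of $\Omega(\sqrt T)$. The lower bound holds even if the HOB is always revealed. In that case it is attained by best responding to the empirical distribution, thanks to the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality, no matter how the values are generated.

Two questions therefore remain. Does censoring increase the order of the worst-case regret at all? And can the values be allowed to depend on earlier auctions? The second question matters whenever a bidder paces her budget, since the value on which she then bids is a function of her past spending. This paper answers both: the minimax regret is $\Theta(\sqrt T)$ for \emph{iid}, oblivious and adaptive values alike.

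\subsection{Key Challenge}

A bid reveals the outcomes of all higher bids, so an adversary who presents the values in decreasing order keeps moving the bidder to prices she has not yet observed. It was shown in \cite{HZW} that a contextual bandit with this feedback, and with optimal actions monotone in the context, can have regret $\Omega(T^{2/3})$. Their policy gets around this barrier by writing the HOB distribution as a sum over bid intervals, each estimated from its own number of observations.

Logarithms enter that approach in three separate places. The confidence bounds must hold for all bids and rounds at once. The variances accumulate as a harmonic sum. Lastly, the rounds are divided among $\log T$ levels, and each level is charged as if it contained all of them. An $O(\sqrt T)$ bound has to avoid all three. In particular, our policy will test many nearby bids at the finest accuracy, each with only constant confidence, so that some of its conclusions may be wrong. This is harmless on average for a fixed value sequence. An adaptive adversary, however, can locate a value at which the bidder erred and present it forever.

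\subsection{Our Algorithm and Results}

Our policy organizes its data by private value. It keeps a tree of \emph{cells}, each consisting of an interval $I$ of values and a set $A$ of bids believed to be $\Delta$-optimal throughout $I$. A cell plays the lowest bid of $A$ until it can halve $\Delta$, and it splits $I$ only if this is needed to do so. The analysis rests on two observations:
\begin{enumerate}\itshape
\item If two bids are $\Delta$-optimal throughout $I$, then their winning probabilities differ by $O(\Delta/|I|)$. Hence $O(1/(\Delta|I|))$ samples suffice to halve $\Delta$, at a regret of $O(1/|I|)$.
\item An interval is split only where the optimal payoff, a convex function of the value, bends. As its total bending is at most one, the cells of accuracy $\Delta$ satisfy $\sum_I1/|I|=O(1/\Delta)$.
\end{enumerate}
Thus reaching accuracy $\Delta$ for \emph{all} values costs $O(1/\Delta)$, the same order as for a single value, and these costs form a geometric series that ends at $\Delta\approx T^{-1/2}$. The adaptive adversary is handled by a third observation:
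\begin{enumerate}\itshape
\item[3.] If a cell discards its conclusions after using them a prescribed number of times, then each error causes bounded damage, and the cost of relearning can be charged to those uses.
\end{enumerate}
We obtain the following results.
\begin{itemize}
\item The resulting policy has expected regret $O(\sqrt T)$ against adaptive values, and regret $O(\sqrt{T\log(1/\delta)})$ with probability $1-\delta$ (Theorem \ref{thm:main}). Both bounds are tight (Theorem \ref{thm:tail}).
\item Censoring does have a cost on well-behaved instances. On a class of smooth HOB distributions with strongly concave payoffs, the minimax regret is still $\Theta(\sqrt T)$, while it is $O(T^{1/3})$ without censoring (Theorem \ref{thm:smooth}).
\item A bidder with budget $\rho T$ and \emph{iid} values can achieve regret $O(\sqrt T/\rho)$ under censored feedback, for arbitrary value and HOB distributions (Corollary \ref{cor:budget}).
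\end{itemize}

\subsection{Related Work}

The closest work is \cite{HZW}, whose bounds are, to our knowledge, the best available for this model. We take from it the rule of playing the lowest surviving bid, the use of geometric accuracy levels with separate samples (which goes back to \cite{Auer}), and the insight that a bid interval of small probability is cheap to estimate. Later work developed the bandit abstraction of \cite{HZW}. For adversarial contexts, \cite{WHZ} showed that its regret is governed by the maximum acyclic subgraph of the feedback graph, which in an auction contains every bid. For \emph{iid} contexts, \cite{HH} obtained an $\widetilde O(\sqrt{\alpha T})$ regret even for adversarial losses, where $\alpha$ is the independence number. Under other feedback models, the rate is $\widetilde\Theta(T^{2/3})$ when only wins and losses are seen \cite{BGMMS}, and adversarial HOBs that are always revealed were studied in \cite{HZFOW,KSS}. Budgets under censored feedback were considered in \cite{Ai,WYDK,FJWZ}; we make the comparison in Section \ref{sec:budget}.

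Several of our tools have precedents. Successive elimination is due to \cite{EMM}, and was combined with the DKW inequality under one-sided feedback in \cite{CGM}. Lowering the confidence level at finer accuracies is the device behind the improved bandit bounds of \cite{AB,AO}. Adaptive partitions of a context space appear in \cite{PR,Slivkins}; the tree of elimination procedures in \cite{PR} is especially close to ours, although there the size of a bin is tied to its accuracy through a H\"older condition. A local form of the DKW inequality was used in \cite{ACG} to obtain an $O(T^{1/3+\epsilon})$ regret in uncensored first-price auctions with a regular distribution and a fixed mean value, and our Lemma \ref{lem:local} is a version of it without logarithmic factors. The convexity of the optimal payoff in the value is classical \cite{Myerson}. What is new here is the link between the length of a value interval and its sample size, the packing bound that convexity then provides, and the renewal scheme.

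\section{Problem Formulation and Main Results}

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. Logarithms are natural, $\one(\cdot)$ is the indicator function, and $\KL$ is the Kullback--Leibler divergence. The length of an interval $I$ is $|I|$. A \emph{dyadic interval} is a closed interval $[i2^{-k},(i+1)2^{-k}]\subseteq[0,1]$ with integers $i,k\ge0$.

\subsection{Problem Setup}

In round $t\in[T]$ the bidder is shown a private value $v_t\in[0,1]$ and submits a bid $b_t\in[0,1]$. The HOB $m_t\in[0,1]$ is then drawn. She earns $(v_t-b_t)\one(b_t\ge m_t)$ and observes only the winning bid $\max\{b_t,m_t\}$.

Let $\calF_t$ be the $\sigma$-field generated by $v_1,\dots,v_t$, by $m_1,\dots,m_{t-1}$, and by any internal randomness of the bidder and the adversary. Our only assumption is that
\begin{equation}\label{eq:model}
m_t\text{ is independent of }\calF_t\text{ and has CDF }G,
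\end{equation}
where $G$ is unknown and may have atoms. Thus $v_t$ may be chosen by an \emph{adaptive adversary} who knows $G$, the policy, and all earlier HOBs, including the censored ones. The \emph{iid} and oblivious values of \cite{HZW} are special cases. The mean reward, the optimal reward and the regret of a policy $\pi$ are
\[
R(v,b)=(v-b)G(b),\qquad R^\star(v)=\max_{b\in[0,1]}R(v,b),\qquad R_T(\pi)=\sum_{t=1}^T\big(R^\star(v_t)-R(v_t,b_t)\big).
\]
Since $v-1\le R(v,b)\le v$, each term of the regret lies in $[0,1]$.

\subsection{Main Results}

Our main theorem removes all logarithmic factors from \cite[Theorems 1 and 2]{HZW}, under a weaker assumption on the values.

\begin{theorem}[Bidding with adaptive private values]\label{thm:main}
There is an absolute constant $C$ with the following property. For every $T\ge1$ and $\delta\in(0,1/2]$, there is a deterministic policy $\pi$ (Algorithm \ref{algo}) such that, for every $G$ and every adaptive adversary,
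\[
\bE[R_T(\pi)]\le C\sqrt{T\log(1/\delta)},\qquad \bP\Big(R_T(\pi)>C\sqrt{T\log(1/\delta)}\Big)\le\delta .
\]
In particular, the choice $\delta=1/2$ gives $\bE[R_T(\pi)]\le C\sqrt T$.
\end{theorem}

Together with the $\Omega(\sqrt T)$ lower bound of \cite{HZW}, this shows that the minimax expected regret is $\Theta(\sqrt T)$. Their two-point construction, tuned to $\delta$, shows that the tail bound is optimal too.

\begin{theorem}[Lower bound at every confidence level]\label{thm:tail}
Let $\delta\in(0,1/4)$ and $v_t\equiv1$. For every policy $\pi$, even one that observes all past HOBs, there is a CDF $G$ under which
\[
\bP\Big(R_T(\pi)\ge\tfrac1{12}\min\big\{T,\sqrt{T\log(1/(4\delta))}\big\}\Big)\ge\delta .
\]
\end{theorem}

Censoring therefore costs only a constant factor in the worst case. The distributions in Theorem \ref{thm:tail} are discrete, however, and one may hope for faster rates under regularity. Let $\calG$ be the class of CDFs with $G(0)=0$ that are twice continuously differentiable on $[0,1]$ with $|G'-1|\le1/4$ and $|G''|\le1/2$. For $G\in\calG$ the reward is strongly concave in the bid:
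\begin{equation}\label{eq:concave}
\partial_b^2R(v,b)=(v-b)G''(b)-2G'(b)\le-1 .
\end{equation}
On this class the two feedback models are polynomially separated.

\begin{theorem}[Bidding against smooth distributions]\label{thm:smooth}
Consider the minimax expected regret over $G\in\calG$ and deterministic value sequences. It is $\Theta(\sqrt T)$ when only the winning bids are observed, and $O(T^{1/3})$ when all HOBs are observed.
\end{theorem}

\subsection{Organization}

Section \ref{sec:upper} describes the policy and proves Theorem \ref{thm:main}. Section \ref{sec:smooth} proves Theorem \ref{thm:smooth}, and Section \ref{sec:discussion} treats unknown horizons, reversed feedback and budgets. The appendix collects standard tools and proves Theorem \ref{thm:tail} and two lemmas.

\section{Learning in First-price Auctions with Adaptive Private Values}\label{sec:upper}

Section \ref{sec:idea} isolates the structural facts behind the policy, Section \ref{sec:policy} defines it, and Section \ref{sec:analysis} bounds its regret. We use the following parameters, whose constants have not been optimized:
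\begin{equation}\label{eq:parameters}
\lambda=12+\lceil\log(1/\delta)\rceil,\qquad \Lambda=2^{28}\lambda,\qquad L=\min\big\{\ell\in\{0,1,2,\dots\}:2^{-\ell}\le\sqrt{\Lambda/T}\big\}.
\end{equation}
Let $\Delta_\ell=2^{-\ell}$ and $\varepsilon=2^{-L}$. All bids will lie in the grid $\calB=\{0,\varepsilon,2\varepsilon,\dots,1\}$. For nonempty $A\subseteq\calB$ and every \emph{real} $v$, define
\[
U_A(v)=\max_{b\in A}\,(v-b)G(b),
\]
and for $v\in[0,1]$ and $b\in\calB$ let $g(v,b)=U_\calB(v)-R(v,b)\in[0,1]$ be the \emph{gap} of $b$ at $v$. Some optimal bid for $v$ lies in $[0,v]$, and rounding it up to the grid raises the payment by at most $\varepsilon$ without lowering the winning probability. Hence $R^\star(v)\le U_\calB(v)+\varepsilon$, and
\begin{equation}\label{eq:quantization}
R_T(\pi)\le\varepsilon T+\sum_{t=1}^Tg(v_t,b_t).
\end{equation}

\subsection{Main Idea: Value Splitting and Convexity}\label{sec:idea}

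\begin{definition}[Cells]
A \emph{cell} is a triple $(I,A,\ell)$ of a dyadic interval $I$, a nonempty set $A\subseteq\calB$, and a level $\ell\in\{0,\dots,L\}$. It is \emph{valid} if $U_A(v)=U_\calB(v)$ and $g(v,b)\le\Delta_\ell$ for all $v\in I$ and $b\in A$.
\end{definition}

In words, a valid cell retains an optimal grid bid for each of its values, and all of its bids are nearly optimal for all of its values. The \emph{root} $([0,1],\calB,0)$ is valid.

\subsubsection{Long Intervals Need Few Samples}

The reward of a bid is affine in the value, and its slope is the winning probability. Two lines that stay close over a long interval have similar slopes.

\begin{lemma}\label{lem:narrow}
If $(I,A,\ell)$ is valid, $a=\min A$ and $c=\max A$, then
\[
G(c)-G(a)\le\frac{2\Delta_\ell}{|I|},\qquad (c-a)G(a)\le\frac{3\Delta_\ell}{|I|}.
\]
\end{lemma}
\begin{proof}
Let $q=G(c)-G(a)$. The affine function $v\mapsto R(v,c)-R(v,a)=(v-c)q-(c-a)G(a)$ takes values in $[-\Delta_\ell,\Delta_\ell]$ on $I$. Comparing the endpoints of $I$ gives $q|I|\le2\Delta_\ell$. Evaluating at any $v\in I$ gives $(c-a)G(a)\le q+\Delta_\ell$, and the second claim follows since $|I|\le1$.
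\end{proof}

These two quantities control the noise in the \emph{differences} between rewards, and differences are all that elimination needs.

\begin{lemma}\label{lem:local}
Let $\widehat G$ be the empirical CDF of $n$ independent draws from $G$, and $\widehat R(v,b)=(v-b)\widehat G(b)$. Let $0\le a\le c\le1$, $s\ge\max\{G(c)-G(a),(c-a)G(a)\}$ and $0<x\le s$. With probability at least $1-6\exp(-nx^2/(3s))$,
\[
\Big|\big[\widehat R(v,b')-\widehat R(v,b)\big]-\big[R(v,b')-R(v,b)\big]\Big|\le6x\qquad\text{for all }v\in[0,1],\ b,b'\in[a,c].
\]
\end{lemma}

The proof is in Appendix \ref{app:local}. With $s$ of order $\Delta_\ell/|I|$ and $x$ of order $\Delta_\ell$, the required sample size is of order $1/(\Delta_\ell|I|)$. Note that the bidder can compute it without knowing anything about $G$.

\subsubsection{Convexity Allows Few Short Intervals}

The function $U_A$ is convex and piecewise affine on $\bR$. Let $\mu_A$ be the measure that places at each breakpoint a mass equal to the increase in slope there. Then $U_A(v)$ is an affine function plus $\int(v-x)_+\,\mu_A(dx)$, and
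\begin{equation}\label{eq:mass}
\mu_A(\bR)\le G(\max A)-G(\min A).
\end{equation}
For a dyadic interval $J=[p,p+|J|]$, let $J^*=[p-|J|,p+2|J|)$. The policy will split $J$ only if some bid is good at one point of $J$ and much worse at another. The next lemma shows that this forces $\mu_A$ to have mass near $J$.

\begin{lemma}\label{lem:bend}
Suppose that $U_A=U_\calB$ on a dyadic interval $J$. Then for all $b\in A$ and $u,w\in J$,
\[
|J|\,\mu_A(J^*)\ge g(w,b)-2g(u,b).
\]
\end{lemma}
\begin{proof}
The function $f(v)=U_A(v)-(v-b)G(b)$ is nonnegative on $\bR$ and equals $g(v,b)$ on $J$. Therefore
\[
g(w,b)-2g(u,b)\le f(w)-2f(u)+f(2u-w)=\int\big(|w-u|-|x-u|\big)_+\,\mu_A(dx).
\]
The integrand is at most $|J|$ and vanishes outside $J^*$.
\end{proof}

The following packing bound, proved in Appendix \ref{app:packing}, counts such intervals. It sums over all scales at once, and pays nothing for the number of scales.

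\begin{lemma}\label{lem:packing}
Let $\mu$ be a finite measure on $\bR$, $\theta>0$, and $\calJ$ the set of dyadic intervals $J$ with $|J|\,\mu(J^*)\ge\theta$. Then $\sum_{J\in\calJ}1/|J|\le18\mu(\bR)/\theta$.
\end{lemma}

\subsection{The Split-and-Renew Policy}\label{sec:policy}

The policy maintains a tree of cells, which initially consists of the root. Each round descends from the root to a leaf through cells whose intervals contain $v_t$, and is said to \emph{visit} these cells. The bidder submits the lowest bid of the leaf.

A cell of level $L$ always remains a leaf. A cell $(I,A,\ell)$ with $\ell<L$ divides its visits into consecutive \emph{epochs}. An epoch consists of $n(I,\ell)$ \emph{exploration visits}, during which the cell is a leaf, followed by $N(I,\ell)$ \emph{delegated visits}, which are passed on to its children. Here
\begin{equation}\label{eq:lengths}
n(I,\ell)=\frac{2^{17}\lambda\,(L-\ell)}{\Delta_\ell|I|},\qquad N(I,\ell)=\frac{\Lambda\,4^{L-\ell}}{\varepsilon|I|},
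\end{equation}
both of which are integers. When an epoch ends, the cell deletes its data and all of its descendants.

The children are created at the end of the exploration visits, as follows. Let $y_1,\dots,y_n$ be the winning bids seen in these visits. For $b\in A$ and $v\in I$, set
\[
\widehat G(b)=\frac1n\sum_{i=1}^n\one(y_i\le b),\qquad \widehat g(v,b)=\max_{b'\in A}\,(v-b')\widehat G(b')-(v-b)\widehat G(b).
\]
Because the bid was $\min A$ in each of these visits, $\widehat G$ agrees on $A$ with the empirical CDF of the uncensored HOBs. For a dyadic interval $J\subseteq I$, let
\begin{equation}\label{eq:survivors}
A_J=\Big\{b\in A:\ \min_{v\in J}\widehat g(v,b)\le\frac{\Delta_\ell}{16}\Big\},
\end{equation}
which is nonempty. We say that $J$ \emph{passes} if
\begin{equation}\label{eq:test}
\max_{v\in J}\,\max_{b\in A_J}\,\widehat g(v,b)\le\frac{7\Delta_\ell}{16},
\end{equation}
and that it \emph{fails} otherwise. Starting from $J=I$, we halve every interval that fails until all remaining intervals pass. Each remaining interval $J$ yields a child $(J,A_J,\ell+1)$. Since $\widehat g(\cdot,b)$ is $1$-Lipschitz, every interval of length at most $3\Delta_\ell/8$ passes, so the halving stops. The intervals of the children cover $I$ and have disjoint interiors.

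\begin{algorithm}[ht]
\caption{Split-and-Renew Policy}\label{algo}
\textbf{Input:} horizon $T$; confidence level $\delta$; parameters \eqref{eq:parameters} and \eqref{eq:lengths}.\\
\textbf{Initialization:} the tree consists of the root $([0,1],\calB,0)$. Every new cell has no data and a counter equal to $0$.\\
\For{$t=1,2,\dots,T$}{
Receive $v_t$ and set $\mathsf c\gets$ the root\;
\While{$\mathsf c$ has children}{
Add $1$ to the counter of $\mathsf c$\;
$\mathsf c\gets$ the leftmost child of $\mathsf c$ whose interval contains $v_t$\;}
With $\mathsf c=(I,A,\ell)$, bid $b_t=\min A$ and observe $\max\{b_t,m_t\}$\;
\If{$\ell<L$}{
Store the observation in $\mathsf c$\;
\textbf{(Split)} If $\mathsf c$ holds $n(I,\ell)$ observations, create its children by \eqref{eq:survivors} and \eqref{eq:test}\;}
\textbf{(Renew)} For each cell $(I',A',\ell')$ whose counter has reached $N(I',\ell')$, delete its data and descendants and reset its counter to $0$\;
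}
\end{algorithm}

A split examines $O(1/\Delta_\ell)$ intervals, and each test concerns at most $|\calB|=O(\sqrt T)$ piecewise affine convex functions of one variable. The policy thus runs in polynomial time. Its guarantee is as follows.

\begin{theorem}\label{thm:policy}
Under \eqref{eq:model}, the policy $\pi$ of Algorithm \ref{algo} satisfies
\[
\bE\Big[\big(R_T(\pi)-5\sqrt{\Lambda T}\big)_+\Big]\le3\delta\sqrt{\Lambda T}.
\]
\end{theorem}

It follows that $\bE[R_T(\pi)]\le8\sqrt{\Lambda T}$ and, by Markov's inequality, that $\bP(R_T(\pi)>8\sqrt{\Lambda T})\le\delta$. As $\Lambda=O(\log(1/\delta))$ for $\delta\le1/2$, Theorem \ref{thm:policy} implies Theorem \ref{thm:main}.

\subsection{Analysis of the Split-and-Renew Policy}\label{sec:analysis}

The proof does not condition on all estimates being correct. Instead, we bound the cost of exploration on every sample path, and then show that the expected cost of errors is at most a $\delta$ fraction of it. Throughout, cells created at different times are regarded as distinct, even if their triples coincide.

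An epoch of a cell $(I,A,\ell)$ that has finished exploring is \emph{accurate} if
\begin{equation}\label{eq:accurate}
|\widehat g(v,b)-g(v,b)|\le\frac{\Delta_\ell}{16}\qquad\text{for all }v\in I,\ b\in A,
\end{equation}
and \emph{inaccurate} otherwise. The root is \emph{trusted}, and any other cell is trusted if it was created in an accurate epoch of a trusted cell. These notions depend on $G$ and are used only in the analysis.

\begin{lemma}\label{lem:valid}
Every trusted cell is valid.
\end{lemma}
\begin{proof}
The root is valid. Let $(J,A_J,\ell+1)$ be created in an accurate epoch of a valid cell $(I,A,\ell)$, and let $v\in J$. Some $b\in A$ has $g(v,b)=0$. Then $\widehat g(v,b)\le\Delta_\ell/16$, so $b\in A_J$ and $U_{A_J}(v)=U_\calB(v)$. Moreover, \eqref{eq:test} and \eqref{eq:accurate} give $g(v,b')\le\Delta_\ell/2=\Delta_{\ell+1}$ for every $b'\in A_J$.
\end{proof}

Let $\calE$ be the set of epochs of trusted cells whose first visit occurs by round $T$. For $e\in\calE$, denote its cell by $(I_e,A_e,\ell_e)$ and put
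\begin{equation}\label{eq:cost}
s_e=\Delta_{\ell_e}n(I_e,\ell_e)=\frac{2^{17}\lambda(L-\ell_e)}{|I_e|},\qquad z_e=\Delta_{\ell_e}N(I_e,\ell_e)=\frac{\Lambda\,8^{L-\ell_e}}{|I_e|}.
\end{equation}
Define the exploration cost $S=\sum_{e\in\calE}s_e$ and the error cost $Z=\sum_{e\in\calE}z_e\one(e\text{ is inaccurate})$.

Consider a round $t$, and let $(I,A,\ell)$ be the deepest trusted cell that it visits. Bid sets shrink along the tree, so $v_t\in I$ and $b_t\in A$, and Lemma \ref{lem:valid} gives $g(v_t,b_t)\le\Delta_\ell$. There are three cases. Either $\ell=L$ and the gap is at most $\varepsilon$; or the round is an exploration visit of an epoch in $\calE$; or it is delegated to an untrusted child, and is therefore a delegated visit of an inaccurate epoch in $\calE$. Together with \eqref{eq:quantization}, this shows that
\begin{equation}\label{eq:decomposition}
R_T(\pi)\le2\varepsilon T+S+Z .
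\end{equation}

To bound $S$, we group the epochs by the renewal that caused them. Call $e\in\calE$ a \emph{head} if it is an epoch of the root, or if it is not the first epoch of its cell. Any other $e\in\calE$ is the first epoch of a trusted non-root cell, and we link it to the epoch that created this cell. The latter epoch is accurate and belongs to $\calE$. Following the links from any $e\in\calE$ leads to a unique head. The \emph{family} of a head consists of the head and all epochs that lead to it. The families partition $\calE$.

\begin{lemma}\label{lem:family}
If a head belongs to the cell $(I,A,\ell)$, then the sum of $s_e$ over its family is at most $\Lambda2^{L-\ell}/|I|$.
\end{lemma}
\begin{proof}
For $\ell\le k<L$, let $\calE_k$ be the set of level-$k$ epochs in the family. Each cell contributes at most one epoch to the family, and the children created in one epoch have intervals with disjoint interiors. By induction on $k$, the intervals $I_e$, $e\in\calE_k$, lie in $I$ and have disjoint interiors. We claim that
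\begin{equation}\label{eq:levelsum}
\sum_{e\in\calE_k}\frac1{|I_e|}\le\frac{576\cdot2^{k-\ell}}{|I|}.
\end{equation}
If one of these intervals is $I$, then it is the only one and \eqref{eq:levelsum} is clear. Otherwise, fix $e\in\calE_k$ and follow its links until the interval first changes. This shows that $I_e$ is a half of a dyadic interval $J\subseteq I$ that failed in an accurate epoch of some level $k'<k$, whose bid set is contained in $A$. By \eqref{eq:survivors}, \eqref{eq:test} and \eqref{eq:accurate}, there are $b\in A$ and $u,w\in J$ with
\[
g(u,b)\le\frac{\Delta_{k'}}8,\qquad g(w,b)>\frac{3\Delta_{k'}}8 .
\]
Since $(I,A,\ell)$ is valid, Lemma \ref{lem:bend} applies and gives $|J|\,\mu_A(J^*)\ge\Delta_{k'}/8\ge\Delta_k/4$. So $J$ belongs to the set $\calJ$ of Lemma \ref{lem:packing} for $\mu=\mu_A$ and $\theta=\Delta_k/4$. Each $J$ has two halves, whence
\[
\sum_{e\in\calE_k}\frac1{|I_e|}\le\sum_{J\in\calJ}\frac4{|J|}\stepa{\le}\frac{288\,\mu_A(\bR)}{\Delta_k}\stepb{\le}\frac{576\,\Delta_\ell}{\Delta_k|I|},
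\]
where (a) is Lemma \ref{lem:packing}, and (b) uses \eqref{eq:mass} and Lemma \ref{lem:narrow}. This proves \eqref{eq:levelsum}. Substituting $j=L-k$, the sum of $s_e$ over the family is at most
\[
2^{17}\lambda\cdot\frac{576\cdot2^{L-\ell}}{|I|}\sum_{j\ge1}j2^{-j}=1152\cdot2^{17}\lambda\cdot\frac{2^{L-\ell}}{|I|}\le\frac{\Lambda2^{L-\ell}}{|I|}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:exploration}
On every sample path, $S\le\Lambda/\varepsilon+\varepsilon T$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:family}, the family of the first epoch of the root costs at most $\Lambda2^L=\Lambda/\varepsilon$. Every other head directly follows a completed epoch of the same cell $(I,A,\ell)$, and its family costs at most
\[
\frac{\Lambda2^{L-\ell}}{|I|}=\varepsilon\,2^{-(L-\ell)}\cdot N(I,\ell).
\]
We cover this amount by charging $\varepsilon2^{-(L-\ell)}$ to each delegated visit of the completed epoch. A round visits at most one cell of each level, so it is charged at most $\sum_{\ell<L}\varepsilon2^{-(L-\ell)}\le\varepsilon$ in total.
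\end{proof}

The last lemma is the only place where randomness enters the argument.

\begin{lemma}\label{lem:error}
$\bE[Z]\le\delta\,\bE[S]$.
\end{lemma}
\begin{proof}
An epoch begins with an exploration visit, so at most one epoch begins in each round. Let $H_t$ be the event that an epoch $e(t)\in\calE$ begins in round $t$. Both $H_t$ and the cell $(I,A,\ell)$ of $e(t)$ are $\calF_t$-measurable. We work on $H_t$, and write $n=n(I,\ell)$ and $j=L-\ell\ge1$.

Let $t=\tau_1<\tau_2<\cdots$ be the exploration visits of $e(t)$. The adversary may prevent the exploration from finishing. We therefore append independent draws $m_{T+1},m_{T+2},\dots$ from $G$, extend the filtration accordingly, and set $\tau_i=T+i$ for each $i\le n$ such that the $i$-th exploration visit does not occur by round $T$. The path of a round is fixed before its HOB is drawn, so $\tau_1<\dots<\tau_n$ are bounded stopping times. By Lemma \ref{lem:skipping}, given $\calF_t$, the variables $m_{\tau_1},\dots,m_{\tau_n}$ are \emph{iid} with CDF $G$.

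The cell is valid, so Lemma \ref{lem:narrow} allows us to apply Lemma \ref{lem:local} to these variables with
\[
a=\min A,\qquad c=\max A,\qquad s=\frac{3\Delta_\ell}{|I|},\qquad x=\frac{\Delta_\ell}{96},\qquad\text{for which}\quad\frac{nx^2}{3s}=\frac{2^{17}\lambda j}{9\cdot96^2}\ge\lambda j .
\]
By validity, $g(v,b)=\max_{b'\in A}[R(v,b')-R(v,b)]$ on $I\times A$. If the exploration finishes, then $\widehat g(v,b)$ is the same maximum with $\widehat R$ in place of $R$, and the conclusion of Lemma \ref{lem:local} implies \eqref{eq:accurate}. Hence $\bP(e(t)\text{ is inaccurate}\mid\calF_t)\le6e^{-\lambda j}$ on $H_t$.

By \eqref{eq:cost}, $z_{e(t)}\le2^{11}8^js_{e(t)}$. Since $8e^{-\lambda}\le1$ and $6\cdot2^{14}\le e^{12}$, on $H_t$ we obtain
\[
\bE\big[z_{e(t)}\one(e(t)\text{ is inaccurate})\mid\calF_t\big]\le6\cdot2^{11}(8e^{-\lambda})^js_{e(t)}\le6\cdot2^{14}e^{-\lambda}s_{e(t)}\le\delta\,s_{e(t)} .
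\]
Multiplying by $\one(H_t)$, taking expectations and summing over $t\in[T]$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:policy}]
If $T\le\Lambda$, then $R_T(\pi)\le T\le\sqrt{\Lambda T}$. Otherwise $\frac12\sqrt{\Lambda/T}<\varepsilon\le\sqrt{\Lambda/T}$, so Lemma \ref{lem:exploration} gives $S\le3\sqrt{\Lambda T}$. Then \eqref{eq:decomposition} gives $R_T(\pi)\le5\sqrt{\Lambda T}+Z$, and Lemma \ref{lem:error} gives $\bE[Z]\le3\delta\sqrt{\Lambda T}$.
\end{proof}

\section{Learning in First-price Auctions with Smooth HOB Distributions}\label{sec:smooth}

This section proves Theorem \ref{thm:smooth}. The $O(\sqrt T)$ bound under censoring is a special case of Theorem \ref{thm:main}, so two statements remain.

\subsection{Lower Bound under Censored Feedback}

We hide about $T^{1/4}$ independent perturbations in the uniform distribution. As in the contextual bandit lower bound of \cite{HZW}, the values are presented in decreasing order, and the information gathered by a policy is bounded in terms of its own regret.

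Fix an odd, twice continuously differentiable function $\phi$ on $\bR$ that vanishes outside $(-1,1)$, is nonnegative on $[0,1]$, and satisfies $\phi'(0)>0$ and $|\phi|,|\phi'|,|\phi''|\le1/4$. A small positive multiple of $y(1-y^2)_+^3$ will do. Then $\kappa=\max_{y\in[0,1]}(\phi(y)/4-y^2)$ is a positive absolute constant. Let $M=\lceil T^{1/4}\rceil$, $h=1/(8M)$ and $x_i=1/2-(2i-1)h$ for $i\in[M]$, so that the intervals $[x_i-h,x_i+h]$ tile $[1/4,1/2]$. For $u\in\{\pm1\}^M$, define $G_u\in\calG$ by
\[
G_u(b)=b+h^2\sum_{i=1}^Mu_i\,\phi\Big(\frac{b-x_i}h\Big).
\]
The value sequence consists of $M$ consecutive blocks of $n=\lfloor T/M\rfloor$ rounds, with $v_t=2x_i$ in block $i$. Any remaining rounds have value $0$.

Write $r_t$ for the regret of round $t$ under $G_u$. In block $i$, the mean reward is
\[
R(2x_i,b)=x_i^2-(b-x_i)^2+(2x_i-b)(G_u(b)-b).
\]
The last term is at most $h^2/4$ in absolute value, and it vanishes at $b=x_i$. Hence
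\begin{equation}\label{eq:quadratic}
r_t\ge(b_t-x_i)^2-h^2/4\qquad\text{for $t$ in block $i$}.
\end{equation}
Next, suppose that $u_i(b-x_i)\le0$. Then $R(2x_i,b)\le x_i^2$, because the last term is nonpositive if $|b-x_i|\le h$, and is smaller than $(b-x_i)^2$ otherwise. On the other hand, for $y\in[0,1]$ the bid $b=x_i+u_iyh$ satisfies $2x_i-b\ge1/4$ and earns at least $x_i^2+h^2(\phi(y)/4-y^2)$. Therefore
\begin{equation}\label{eq:wrongside}
r_t\ge\kappa h^2\,\one\big(u_i(b_t-x_i)\le0\big)\qquad\text{for $t$ in block $i$}.
\end{equation}

Fix a policy $\pi$. Let $\bP_u$ and $\bE_u$ refer to the HOB distribution $G_u$, and let $\bar R$ be the average of $\bE_u[R_T(\pi)]$ over $u$. Since $h^2T\ge\sqrt T/256$, we may assume that $\bar R\le h^2T$. Let $u^i$ be $u$ with its $i$-th sign flipped, and let $D_{u,i}$ be the divergence $\KL(\bP_u\|\bP_{u^i})$ of the bidder's history up to the end of block $i$.

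The CDFs $G_u$ and $G_{u^i}$ agree on $[x_i+h,1]$, so a bid in that range produces the same law of feedback under both. Their densities are at least $3/4$, and differ only on an interval of length $2h$, by at most $h/2$. Their $\chi^2$-divergence, and hence their KL divergence, is thus at most $h^3$. The chain rule and the data processing inequality give
\[
D_{u,i}\le h^3\,\bE_u[W_i],\qquad W_i=\sum_{t\le in}\one(b_t<x_i+h).
\]
Consider a round $t$ in block $k$, and put $y=|b_t-x_k|/h$. This round is counted in $W_i$ only if $0\le i-k<(y+1)/2$. The number of such $i$ is at most $(y+3)/2\le(7+y^2)/4\le2+r_t/h^2$, where the last step is \eqref{eq:quadratic}. It follows that $\sum_iW_i\le2T+R_T(\pi)/h^2$, and so
\begin{equation}\label{eq:information}
\frac1{M2^M}\sum_{i,u}D_{u,i}\le\frac{h^3}M\Big(2T+\frac{\bar R}{h^2}\Big)\le24h^4T\le1 .
\end{equation}
For $t$ in block $i$, Lemma \ref{lem:BH} gives
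\[
\bP_u\big(u_i(b_t-x_i)\le0\big)+\bP_{u^i}\big(-u_i(b_t-x_i)\le0\big)\ge\tfrac12e^{-D_{u,i}} .
\]
Averaging over $u$, we conclude that
\[
\bar R\stepa{\ge}\frac{\kappa h^2n}{4\cdot2^M}\sum_{i,u}e^{-D_{u,i}}\stepb{\ge}\frac{\kappa h^2nM}{4e}\ge\frac{\kappa h^2T}{8e}=\Omega(\sqrt T),
\]
where (a) uses \eqref{eq:wrongside}, and (b) uses \eqref{eq:information} and Jensen's inequality.\qed

\subsection{Upper Bound under Full Information}

Here we follow the localization idea of \cite{ACG}. In round $n+1\ge2$, let the bidder submit a maximizer $\widehat b$ of $\widehat R(v_{n+1},\cdot)$, computed from the first $n$ HOBs. Let $X$ be the regret of this round, and let $b^\star$ be the optimal bid for $v_{n+1}$, which is deterministic. By \eqref{eq:concave}, $X\ge(\widehat b-b^\star)^2/2$. So if $r<X\le2r$ for some $r\in(0,1)$, then $|\widehat b-b^\star|\le2\sqrt r$, and
\[
\big[\widehat R(v_{n+1},\widehat b)-\widehat R(v_{n+1},b^\star)\big]-\big[R(v_{n+1},\widehat b)-R(v_{n+1},b^\star)\big]\ge X>r .
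\]
Apply Lemma \ref{lem:local} on $[b^\star-2\sqrt r,b^\star+2\sqrt r]\cap[0,1]$, with $s=5\sqrt r$ and $x=r/6$. It gives $\bP(r<X\le2r)\le6\exp(-nr^{3/2}/540)$. Summing over $r=2^{-k}$,
\[
\bE[X]\le\sum_{k\ge1}12\cdot2^{-k}\exp\big(-n2^{-3k/2}/540\big)=O(n^{-2/3}).
\]
The total expected regret is at most $1+\sum_{n=1}^{T-1}O(n^{-2/3})=O(T^{1/3})$.\qed

\section{Extensions and Discussions}\label{sec:discussion}

\subsection{Unknown Horizon and Reversed Feedback}

Theorem \ref{thm:main} does not require knowledge of $T$. Run fresh copies of Algorithm \ref{algo} with horizons $1,2,4,\dots$ and the same $\delta$. The copies started by round $T$ have horizons $2^k\le T$, and $\sum_{2^k\le T}2^{k/2}\le4\sqrt T$. Completing the last copy with arbitrary values can only add regret, so Theorem \ref{thm:policy} gives $\bE[(R_T(\pi)-20\sqrt{\Lambda T})_+]\le12\delta\sqrt{\Lambda T}$ for every $T$.

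The theorem also holds in the reversed model of \cite[Section 5.1]{HZW}, where the bidder learns whether she won and sees $m_t$ only if she did. It suffices to bid $\max A$ in place of $\min A$, which reveals $\one(m_t\le b)$ for every $b\in A$. The analysis used nothing about the bid except that it belongs to $A$ and reveals these indicators.

\subsection{Bidding with a Budget}\label{sec:budget}

Suppose now that the values are \emph{iid} from an unknown distribution $F$, independent of the HOBs, and that total payments may not exceed $\rho T$ for a given $\rho\in(0,1]$. Let $\mathrm{OPT}$ be the supremum of the expected total payoff over policies that know $F$ and $G$ and respect the budget.

Under censored feedback, Wang, Yang, Deng and Kong \cite{WYDK} proved an $O(\sqrt T\log^{1.5}T)$ regret when $F$ has a density bounded away from zero and infinity, and left the relaxation of this assumption open. The contextual extension in \cite{FJWZ} makes the same assumption, and \cite{Ai} obtained $\widetilde O(T^{7/12})$ for a discounted objective. We use the dual value-shading scheme of \cite{WYDK}. The shaded values depend on past auctions, which is exactly what Theorem \ref{thm:main} permits.

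\begin{corollary}\label{cor:budget}
There is a policy that observes only the winning bids, never exceeds the budget, and has expected total payoff at least $\mathrm{OPT}-C'\sqrt T/\rho$ for all $F$ and $G$, where $C'$ is an absolute constant.
\end{corollary}
\begin{proof}
Let $\beta_1=0$ and $\eta=1/(\rho\sqrt T)$. As long as the remaining budget is at least $1$, feed the value $\widetilde v_t=v_t/(1+\beta_t)$ to Algorithm \ref{algo} with $\delta=1/2$, and submit its bid $b_t$. With $p_t=b_t\one(b_t\ge m_t)$ denoting the payment, let $\beta_{t+1}$ be the projection of $\beta_t+\eta(p_t-\rho)$ onto $[0,1/\rho]$. Let $\tau\le T$ be the number of such rounds, and bid $0$ afterwards. This policy respects the budget.

Put $r_t=R^\star(\widetilde v_t)-R(\widetilde v_t,b_t)\ge0$. Continuing Algorithm \ref{algo} fictitiously after round $\tau$ with value $0$, Theorem \ref{thm:main} gives $\bE[\sum_{t\le\tau}r_t]\le C\sqrt T$. For $\beta\ge0$, let $\Psi(\beta)=\beta\rho+(1+\beta)\bE_{v\sim F}[R^\star(v/(1+\beta))]$. The identity
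\[
R(v,b)=(1+\beta)R\big(v/(1+\beta),b\big)+\beta\,bG(b)
\]
shows that $\mathrm{OPT}\le T\Psi(\beta)$ for every $\beta\ge0$. Both $\beta_t$ and the event $\{t\le\tau\}$ are determined by the first $t-1$ rounds, so the same identity shows that our expected payoff is at least
\[
\bE\sum_{t\le\tau}\big[\Psi(\beta_t)-(1+\beta_t)r_t+\beta_t(p_t-\rho)\big]\ge\frac{\bE[\tau]}T\,\mathrm{OPT}-\frac{2C\sqrt T}\rho+\bE\sum_{t\le\tau}\beta_t(p_t-\rho).
\]
For any $\beta\in[0,1/\rho]$, we have $(\beta_{t+1}-\beta)^2\le(\beta_t-\beta)^2+2\eta(\beta_t-\beta)(p_t-\rho)+\eta^2$. Summing over $t\le\tau$ gives, on every sample path,
\[
\sum_{t\le\tau}\beta_t(p_t-\rho)\ge\beta\sum_{t\le\tau}(p_t-\rho)-\frac{\sqrt T}\rho .
\]
If $\tau=T$, take $\beta=0$. If $\tau<T$, then $\sum_{t\le\tau}p_t>\rho T-1$, and we take $\beta=1/\rho$. In both cases the right side is at least $T-\tau-2\sqrt T/\rho$. Since $\mathrm{OPT}\le T$, the claim follows with $C'=2C+2$.
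\end{proof}

\subsection{Concluding Remarks and Open Problems}

With \emph{iid} HOBs, a bidder who sees only the winning bids can match the worst-case regret of a fully informed bidder up to a constant factor, at any prescribed confidence level and against adaptive values. Several questions remain. Our constant is large, and it would be interesting to know whether the best constants of the two feedback models differ. Our policy never shares observations between cells and periodically discards them, so a variant that reuses its data is likely to perform better in practice. Finally, for adversarial HOBs and \emph{iid} values, we do not know whether the logarithmic factors in the bound of \cite{HH} can be removed.

\appendix

\section{Auxiliary Lemmas}

\begin{lemma}[Bernstein inequality \cite{BLM}]\label{lem:bernstein}
If $X_1,\dots,X_n\in[0,1]$ are iid with variance at most $s$, then for every $x>0$,
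\[
\bP\Big(\Big|\frac1n\sum_{i=1}^nX_i-\bE[X_1]\Big|>x\Big)\le2\exp\Big(-\frac{nx^2}{2s+2x/3}\Big).
\]
\end{lemma}

\begin{lemma}[DKW inequality \cite{Massart}]\label{lem:DKW}
If $\widehat H$ is the empirical CDF of $n$ independent draws from any CDF $H$, then $\bP(\sup_b|\widehat H(b)-H(b)|>x)\le2e^{-2nx^2}$ for every $x>0$.
\end{lemma}

\begin{lemma}[Bretagnolle--Huber inequality {\cite[Lemma 2.6]{Tsybakov}}]\label{lem:BH}
For probability measures $P,Q$ and any event $E$, we have $P(E)+Q(E^c)\ge\frac12\exp(-\KL(P\|Q))$.
\end{lemma}

\begin{lemma}[Doob's optional skipping]\label{lem:skipping}
Suppose that each $m_s$ is $\calF_{s+1}$-measurable, is independent of $\calF_s$, and has CDF $G$. If $t\le\tau_1<\dots<\tau_n$ are bounded stopping times of $(\calF_s)$, then $m_{\tau_1},\dots,m_{\tau_n}$ are iid with CDF $G$ and independent of $\calF_t$.
\end{lemma}
\begin{proof}
Let $E$ be an event determined by $\calF_t$ and $m_{\tau_1},\dots,m_{\tau_{i-1}}$. Then $E\cap\{\tau_i=s\}\in\calF_s$, so $\bP(E,\tau_i=s,m_s\le x)=\bP(E,\tau_i=s)G(x)$. Summing over $s$ gives $\bP(E,m_{\tau_i}\le x)=\bP(E)G(x)$, and the claim follows by induction on $i$.
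\end{proof}

\section{Proof of the High-probability Lower Bound}

We prove Theorem \ref{thm:tail} with the pair of distributions from \cite[Appendix B]{HZW}. Let
\[
\eta=\tfrac14\min\big\{1,\sqrt{\log(1/(4\delta))/T}\big\},
\]
and let $G_\pm$ put mass $1/2\pm\eta$ at $1/3$ and the remaining mass at $2/3$. At value $1$, the optimal rewards are $(1+2\eta)/3$ under $G_+$ and $1/3$ under $G_-$, while $(1-b)(G_+(b)+G_-(b))\le2/3$ for every $b\in[0,1]$. Hence the regrets $R_T^+$ and $R_T^-$ of any one bid sequence under the two distributions satisfy $R_T^++R_T^-\ge2\eta T/3$. Moreover,
\[
\KL(G_+\|G_-)=2\eta\log\frac{1+2\eta}{1-2\eta}\le\frac{8\eta^2}{1-2\eta}\le16\eta^2 .
\]
Applying Lemma \ref{lem:BH} to the event $\{R_T^+\ge\eta T/3\}$ gives
\[
\bP_+\big(R_T^+\ge\eta T/3\big)+\bP_-\big(R_T^-\ge\eta T/3\big)\ge\tfrac12e^{-16T\eta^2}\ge2\delta .
\]
One of the two probabilities is therefore at least $\delta$.\qed

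\section{Proof of Main Lemmas}

\subsection{Proof of Lemma \ref{lem:local}}\label{app:local}

Let $\xi=\widehat G-G$, $q=G(c)-G(a)$ and $p=2\exp(-nx^2/(3s))$. For $v\in[0,1]$ and $b\in[a,c]$,
\begin{equation}\label{eq:noise}
\big[\widehat R(v,b)-\widehat R(v,a)\big]-\big[R(v,b)-R(v,a)\big]=(v-b)\big(\xi(b)-\xi(a)\big)-(b-a)\xi(a).
\end{equation}
By the triangle inequality, it suffices to show that with probability at least $1-3p$, the absolute value of \eqref{eq:noise} is at most $3x$ for all such $v$ and $b$.

Let $Y$ be the number of draws in $(a,c]$. For $m\sim G$, the variables $(c-a)\one(m\le a)$ and $\one(a<m\le c)$ lie in $[0,1]$ and have means at most $s$, hence variances at most $s$. As $x\le s$, Lemma \ref{lem:bernstein} shows that each of the inequalities
\begin{equation}\label{eq:twobounds}
(c-a)|\xi(a)|\le x,\qquad |Y/n-q|\le x
\end{equation}
fails with probability at most $p$. If $q=0$, then almost surely $\xi(b)=\xi(a)$ on $[a,c]$, and we are done.

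Otherwise, let $H$ be the CDF of $m$ conditioned on $m\in(a,c]$, and let $\widehat H$ be the empirical CDF of the $Y$ draws in that interval, with $\widehat H=H$ if $Y=0$. For $b\in[a,c]$,
\[
\xi(b)-\xi(a)=\frac Yn\big(\widehat H(b)-H(b)\big)+\Big(\frac Yn-q\Big)H(b).
\]
The second inequality in \eqref{eq:twobounds} implies $Y\le2ns$. Given $Y=y$ with $1\le y\le2ns$, the draws in $(a,c]$ are \emph{iid} from $H$, and Lemma \ref{lem:DKW} gives
\[
\bP\Big(\frac Yn\sup_b|\widehat H(b)-H(b)|>x\ \Big|\ Y=y\Big)\le2\exp\Big(-\frac{2n^2x^2}y\Big)\le2\exp\Big(-\frac{nx^2}s\Big)\le p .
\]
So with probability at least $1-3p$, both \eqref{eq:twobounds} and $\sup_{b\in[a,c]}|\xi(b)-\xi(a)|\le2x$ hold. Since $|v-b|\le1$, the absolute value of \eqref{eq:noise} is then at most $3x$.\qed

\subsection{Proof of Lemma \ref{lem:packing}}\label{app:packing}

Call a half-open interval $Q=[i2^{-k},(i+1)2^{-k})$, with $i\in\mathbb Z$ and an integer $k\ge0$, \emph{heavy} if $|Q|\,\mu(Q)\ge\theta/3$. For $J\in\calJ$, the set $J^*$ is the union of three intervals of this form and of length $|J|$, and at least one of them is heavy. A given $Q$ arises in this way from at most three intervals $J$. Therefore
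\[
\sum_{J\in\calJ}\frac1{|J|}\le3\sum_{Q\text{ heavy}}\frac1{|Q|}.
\]
Since $\mu$ is finite, the lengths of heavy intervals are bounded away from zero. Each heavy interval thus contains a heavy interval that is minimal under inclusion, and the minimal ones are pairwise disjoint. The heavy intervals containing a minimal interval $Q_0$ have distinct lengths among $|Q_0|,2|Q_0|,4|Q_0|,\dots$, so their reciprocal lengths sum to at most $2/|Q_0|$. Consequently,
\[
\sum_{Q\text{ heavy}}\frac1{|Q|}\le\sum_{Q_0\text{ minimal}}\frac2{|Q_0|}\le\frac6\theta\sum_{Q_0\text{ minimal}}\mu(Q_0)\le\frac{6\mu(\bR)}\theta .
\]
Combining the two displays proves the lemma.\qed

\end{document}
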